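# A Short Proof of the Sample Width Bound for Binary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of all binary functions on an interval, at all widths simultaneously, in terms of their width error on a sample. We prove their theorem in a few lines, and with smaller constants. Each hypothesis is replaced by a step function that abstains on the cells where the hypothesis is not constant. A binomial tail bound and a single union bound then suffice.

*Key words:* Binary functions, Sample width, Generalization error

## 1 Introduction

### 1.1 Width and abstention

A binary function has large *width* at a labeled point if it takes the correct value throughout a long interval centered there. Anthony and Ratsaby [2] showed that a function with large width at most points of a random sample has small generalization error, however it behaves elsewhere.

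Their proof represents widths by piecewise-linear functions, constructs a uniform cover of these functions, and counts the cover using compositions of integers. It then applies a margin-based uniform convergence theorem, which rests on symmetrization, and ends with a sieve over the width parameter. Their extensions to metric spaces [3, 4] also go through covering numbers of real-valued classes. The shortest earlier route we know is an adaptation of the robustness argument of Xu and Mannor [11], described in Section 2.

Our proof rests on one observation. Cut the domain into short cells, let the hypothesis abstain on each cell where it is not constant, and count an abstention as a mistake. At every labeled point, the loss of the resulting step function lies between the ordinary loss and the width loss of the hypothesis. It is therefore enough to control these step functions, and there are only countably many of them, even when all widths are taken together.

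The tools are classical. The weighted union bound is the 'Occam's razor' argument (see [5] and Section 7.3 of [9]). Bounding a function pointwise by a member of a finite family is the method of bracketing (Section 2.4 of [10]). Margin bounds were obtained from finite approximating classes in [8], and three-valued functions are used to express margin conditions in [1, 7]. A grid on the domain appears in [2], and a partition into cells smaller than the margin appears in [11]. What we add is the choice of bracket that reduces the whole theorem to Occam's razor.

### 1.2 Notation

Fix $B>0$, and let $X=[0,B]$, $Y=\{-1,+1\}$ and $Z=X\times Y$. A *binary function* is any Borel function $h:X\to Y$. (This includes the functions of [2], which have countably many discontinuities.) Its *width* at $x$ is
$$\omega_h(x)=h(x)\,\sup\{a\in[0,B] : h(z)=h(x)\text{ for all } z\in X \text{ with } |z-x|\le a\}.$$
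As in Section 3 of [2], the endpoints of $X$ do not count as sign changes, and widths lie in $[-B,B]$. The restriction $a\le B$ affects only the two constant functions.

Let $P$ be a probability distribution on $Z$, and let the sample $\zeta=((x_1,y_1),\dots,(x_m,y_m))$ be drawn from $P^m$. We write $\mathbb I\{A\}$ for the indicator of a statement $A$. For a Borel function $g:X\to\{-1,0,+1\}$, the *generalization error* and the *sample error* are
$$L(g)=P\{g(x)\ne y\},\qquad L_\zeta(g)=\frac1m\sum_{i=1}^m\mathbb I\{g(x_i)\ne y_i\}.$$
The value $0$ stands for abstention, and it never matches a label. For a binary function $h$ and $\gamma>0$, the *$\gamma$-width error* is
$$L^\gamma_\zeta(h)=\frac1m\sum_{i=1}^m\mathbb I\{y_i\,\omega_h(x_i)<\gamma\}.$$

The only result we quote is Hoeffding's inequality [6]: if $\hat p$ is the frequency of an event of probability $p$ in $m$ independent trials, then
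$$\Pr\{p\ge\hat p+t\}\le e^{-2mt^2}\qquad\text{for all } t>0. \tag{1}$$
A weaker form, which is still enough for the theorem of [2], is proved at the end of Section 3.2.

## 2 A related approach: robustness

We describe the closest earlier argument so that it can be compared with ours. Nothing in this section is used in our proofs.

Xu and Mannor [11] partition $Z$ into $K$ sets. They call an algorithm *pseudo robust* if, for most sample points, the loss of its output varies little over the set containing that point. Large-margin classification is their first example of robustness. They do not state the theorem of [2], but it can be obtained by their method in four steps.

1. Partition $Z$ into products of a label with an interval shorter than $\gamma$.
2. Expand the generalization error in conditional expectations over these sets. Bound its distance from the sample error by three terms: one for the robust sample points, one for the other sample points, and the $\ell_1$ distance between the true and empirical probabilities of the sets.
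3. Bound this distance by the Bretagnolle–Huber–Carol inequality for multinomial vectors, and note that the resulting event does not depend on the hypothesis.
4. Take a union bound over $K$, so that $\gamma$ may depend on the sample.

The inequality in step 3 is itself usually proved by writing the $\ell_1$ distance as a maximum over unions of cells, and then applying (1) and a union bound. Below we keep the intervals of step 1 and apply (1) directly to the errors of classifiers. A pointwise inequality replaces step 2, and one geometric series replaces steps 3 and 4.

## 3 Bounding generalization error by rounding to step functions

### 3.1 The main theorem

Inequality (3) below is Theorem 2 of [2]. The proof gives the sharper inequality (2) on the way.

**Theorem 1** *Let $P$ be any probability distribution on $Z$, let $m\ge1$ and let $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, every binary function $h$ and every $\gamma>0$ satisfy*
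$$L(h)<L^\gamma_\zeta(h)+\sqrt{\frac{(\lfloor B/\gamma\rfloor+1)\ln6+\ln(1/\delta)}{2m}}. \tag{2}$$
*On the same event, every binary function $h$ satisfies*
$$L(h)<L^\gamma_\zeta(h)+\epsilon(m,\gamma,\delta),\qquad \epsilon(m,\gamma,\delta)=\sqrt{\frac8m\left(\frac{2B}{\gamma}\ln3+\ln\frac{32B}{\delta\gamma}\right)}, \tag{3}$$
*for every $\gamma>0$ at which the expression under this square root is positive, and in particular for every $\gamma\in(0,B]$.*

The positivity proviso is implicit in [2], since the expression becomes negative when $\gamma$ is far larger than $B$.

### 3.2 Proof of the main theorem

*The step functions*

For each $n\ge1$, fix a partition of $X$ into $n$ intervals of length $B/n$, called *cells*. Let $G_n$ be the set of the $3^n$ functions $X\to\{-1,0,+1\}$ that are constant on each cell, and put $t_n=\sqrt{\ln(6^n/\delta)/(2m)}$. By (1), a given $g\in G_n$ has $L(g)\ge L_\zeta(g)+t_n$ with probability at most $6^{-n}\delta$. Since $\sum_{n\ge1}3^n6^{-n}\delta=\delta$, with probability at least $1-\delta$ we have
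$$L(g)<L_\zeta(g)+t_n\qquad\text{for all } n\ge1\text{ and all } g\in G_n. \tag{4}$$

*Rounding a hypothesis*

Suppose that (4) holds. Given $h$ and $\gamma$, take $n=\lfloor B/\gamma\rfloor+1$, so that the cells are shorter than $\gamma$. Let $g\in G_n$ equal $h$ on the cells where $h$ is constant, and $0$ on the others.

Let $(x,y)\in Z$. If $g(x)=y$, then $g(x)\neq0$, so $h(x)=y$. If $y\,\omega_h(x)\ge\gamma$, then $h$ equals $y$ on the whole cell containing $x$, so $g(x)=y$. Hence
$$\mathbb I\{h(x)\ne y\}\ \le\ \mathbb I\{g(x)\ne y\}\ \le\ \mathbb I\{y\,\omega_h(x)<\gamma\}. \tag{5}$$
Averaging the first inequality over $P$ and the second over the sample gives
$$L(h)\le L(g)<L_\zeta(g)+t_n\le L^\gamma_\zeta(h)+t_n,$$
which is (2).

*Comparing the constants*

If $\gamma\le B$, then $6^n\le6\cdot6^{B/\gamma}<(32B/\gamma)\,3^{2B/\gamma}$. Thus $t_n<\epsilon(m,\gamma,\delta)/4$, and (3) follows. If $\gamma>B$, then $L^\gamma_\zeta(h)=1$ and (3) is immediate. $\square$

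*Advantage of rounding to step functions*

Because (5) holds at every point of $Z$, there is no approximation error to estimate. Because the sets $G_n$ are fixed before the sample is drawn, no symmetrization is needed. And because (4) does not mention $\gamma$, there is no separate argument for uniformity in $\gamma$.

Even the citation of (1) can be avoided. Let $W_i$ be $p$ minus the indicator of the event in trial $i$, so that $|W_i|\le1$ and $\mathbb E W_i=0$. Convexity gives $e^{tW_i}\le\cosh t+W_i\sinh t$, and therefore $\mathbb E e^{tW_i}\le\cosh t\le e^{t^2/2}$. By Markov's inequality and independence,
$$\Pr\{p\ge\hat p+t\}\le e^{-mt^2}\,\mathbb E\,e^{t(W_1+\dots+W_m)}\le e^{-mt^2/2}.$$
Using this in place of (1) replaces $t_n$ by $2t_n$. For $\gamma\le B$ this is less than $\epsilon(m,\gamma,\delta)/2$, so (3) still follows.

### 3.3 The case of zero width error

For hypotheses with no width error, Theorem 6 of [2] gives a faster rate by quoting a second uniform convergence theorem. Here it follows from the same rounding.

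**Theorem 2** *Let $P$, $m$ and $\delta$ be as in Theorem 1. With $P^m$-probability at least $1-\delta$, every binary function $h$ and every $\gamma>0$ with $L^\gamma_\zeta(h)=0$ satisfy*
$$L(h)<\frac{(\lfloor B/\gamma\rfloor+1)\ln6+\ln(1/\delta)}{m}<\frac1m\left(\frac{2B}{\gamma}\ln3+\ln\frac{32B}{\delta\gamma}\right).$$

**Proof.** A function $g\in G_n$ with $L(g)\ge\ln(6^n/\delta)/m$ has $L_\zeta(g)=0$ with probability $(1-L(g))^m\le e^{-mL(g)}\le6^{-n}\delta$. Summing over $g$ and $n$ as before, with probability at least $1-\delta$ no such function has zero sample error.

Now suppose that $L^\gamma_\zeta(h)=0$, and round $h$ to $g\in G_n$ with $n=\lfloor B/\gamma\rfloor+1$. By (5), $L_\zeta(g)=0$, and so $L(h)\le L(g)<\ln(6^n/\delta)/m$. Zero width error forces $\gamma\le B$, so the comparison of constants in Section 3.2 gives the second inequality. $\square$

The last expression in Theorem 2 is half the bound stated in [2].

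## 4 Consequences for learning algorithms

Both theorems allow $h$ and $\gamma$ to be chosen after the sample is seen, so they cover the algorithms of Section 4 of [2]. If an algorithm returns a function $h$ whose sample width $\min_i y_i\,\omega_h(x_i)$ is positive, then Theorem 2 applies with $\gamma$ equal to that width. For algorithms that maximize sample width, this recovers Theorem 7 of [2]. In the same way, Theorem 1 applies to an algorithm that chooses $h$ and $\gamma$ by trading width error against the square-root term.

## 5 Conclusions and further work

The sample width theorem is Occam's razor for step functions that may abstain, combined with the pointwise inequality (5). This argument also reduces the deviation term of [2] by a factor of more than four for all $\gamma\in(0,B]$.

The proof uses only the number of cells and their diameters. It therefore applies to a metric space with a fixed Borel partition into at most $n$ cells for each $n$. One obtains the deviation $t_n$ for any $n$ whose cells have diameter less than $\gamma$. We have not tried to find the best constant in place of $\ln 6$.
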